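# Tight Time Bounds for Multinomial Regression under the Hitting Set Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the time needed to estimate a correctly specified multinomial logit model with $d$ choices from $n=\lceil d^\tau\rceil$ observations, for any fixed $\tau>1$. For every $\epsilon>0$, we construct models with $O(\log d)$ binary covariates, bounded coefficients and comparable choice shares on which the maximum likelihood estimator is uniformly consistent. Under the Hitting Set conjecture, no estimator with running time $O(nd^{1-\epsilon})$ is uniformly consistent on these models. If no conditional choice probability exceeds $R/d$, where $R=d^\rho$ and $0<\rho\le1$, the barrier becomes $nRd^{-\epsilon}$. These exponents are tight. With $p$ bounded covariates and bounded coefficients, sampling of alternatives attains the parametric rate in the Fisher norm in time $nR$, both up to factors polynomial in $p$ and $\log n$. The lower bound uses the multinomial-Poisson transformation and a tracing argument to turn any fast consistent estimator into an algorithm for worst-case inputs.

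## 1 Introduction

### 1.1 Motivation and Main Contributions

Multinomial logit (MNL) models for words, products or locations have very many choices, and computation often decides which estimator is used. Taddy (2015) splits the problem into one Poisson regression per choice. Fan, Okar and Shi (2024) iterate this step and prove that, for fixed $d$, their iterative distributed computing (IDC) estimator is asymptotically equivalent to the maximum likelihood estimator (MLE). Each IDC iteration visits all $nd$ pairs of an individual and a choice.

When each individual makes one choice, the data consist of about $np$ numbers and the parameter of about $dp$ numbers. It is therefore natural to ask whether the product $nd$ can be avoided. Hardness results for numerical optimization do not settle this question. A statistician has random data from a correct model, can ignore errors below the sampling noise, and need not use the likelihood at all.

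Our main contribution is to show that the product cannot be avoided in general, assuming the Hitting Set conjecture. Let $n=\lceil d^\tau\rceil$ with $\tau>1$. For each $\epsilon>0$, Theorem 4.1 gives a family of models on which the unrestricted MLE estimates every coefficient at a polynomial rate. Yet no estimator with running time $O(nd^{1-\epsilon})$ is uniformly consistent on the family, even in average squared error. The estimator may use sampling, hashing, stochastic gradients or any other device. Running time is summed over workers, so distributing the computation divides this cost but does not remove it.

Our second contribution is to determine when savings are possible. Suppose that covariates and coefficients are bounded and that no conditional choice probability exceeds $R/d$. Theorem 3.1 shows that sampling $\lceil R\rceil$ alternatives per individual is nearly efficient. It takes time $nR$, up to factors polynomial in $p$ and $\log n$, however ill-conditioned the information matrix is. Corollary 4.2 gives a matching conditional lower bound for $R=d^\rho$ and $\log d\ll p\le d^{o(1)}$, over models that may have known or equal coefficients. When $p\ll\log d$, almost linear time suffices.

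Our third contribution is the reduction itself. The conjecture concerns arbitrary inputs, whereas an estimator promises nothing unless it receives a random sample from an MNL model. Drawing such a sample in the usual way already costs $nd$. We draw it cheaply through the multinomial-Poisson transformation. We then solve the original input by measuring how the estimates react to random changes in the choice set.

### 1.2 Related Literature

**Numerical Algorithms.** Sampling of alternatives is due to McFadden (1978). Related methods in machine learning include noise-contrastive estimation (Mnih and Teh, 2012) and sampled softmax (Jean et al., 2015). Ma and Collins (2018) show for a fixed model that the efficiency loss vanishes as the number of sampled alternatives grows. Our upper bound combines McFadden's likelihood, the dual coordinate method of Shalev-Shwartz and Zhang (2016), and a Hellinger argument in the style of Barron and Cover (1991). Its role is to show that the lower bound is tight. Chierichetti et al. (2026) obtain nearly linear time in a different problem, with no covariates and with menus selected by the researcher.

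**Computational Lower Bounds.** Backurs, Indyk and Schmidt (2017) prove conditional quadratic lower bounds for solving several empirical risk minimization problems to high accuracy. Alman and Song (2023) prove one for evaluating softmax attention. These results concern arbitrary inputs and a prescribed numerical output. Lower bounds for statistical tasks, such as Berthet and Rigollet (2013), commonly start from an average-case hypothesis. Ball et al. (2017) derive average-case hardness from worst-case conjectures for the evaluation of certain polynomials. We know of no earlier superlinear time bound against arbitrary estimators of a correctly specified MNL model.

**Tools.** The Hitting Set conjecture is due to Abboud, Vassilevska Williams and Wang (2016). Rohatgi (2019) relates it to finding many orthogonal pairs, and we borrow his removal of high-degree vectors. We use a protocol of Rubinstein (2018) to keep $p$ logarithmic. The principle that an accurate estimator must be correlated with its inputs comes from fingerprinting and privacy lower bounds (Tardos, 2008; Dwork et al., 2015; Cai, Wang and Zhang, 2023). Here it serves as a search algorithm.

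**Organization of the rest of this paper.** Section 2 describes the statistical and computational models. Section 3 gives the upper bound, Section 4 gives the lower bound, and Section 5 concludes. Appendix A lists relations used repeatedly, and Appendix B contains the proofs.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for a unit vector and $\mathbf 1$ for a vector of ones. The symbol $\widetilde O$ hides powers of $\log n$. Lists may contain repeated vectors, which count as different members. Given two lists, a *partner* of a member of one is a member of the other that is orthogonal to it.

## 2 Multinomial Logistic Regression

Individual $i$ has covariates $X_i\in\mathbb R^p$ and makes one choice $Y_i\in\{1,\dots,d\}$. This is the case $M_i=1$ of Fan, Okar and Shi (2024). Define

$$
\pi_k(x;\theta)=\frac{e^{x'\theta_k}}{\sum_{l=1}^d e^{x'\theta_l}}.
$$

**Assumption 2.1.** (i) The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., with $\Pr(Y_i=k\mid X_i)=\pi_k(X_i;\theta^*)$ and $\theta_d^*=0$. (ii) All entries of $X_i$ and $\theta^*$ lie in $[-1,1]$. (iii) $2\le d\le n$.

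**Assumption 2.2.** For a known $R\in[1,d]$, we have $\max_k\pi_k(X_i;\theta^*)\le R/d$ almost surely.

Under Assumption 2.1, Assumption 2.2 always holds with $R=\min\{d,e^{2p}\}$.

### 2.1 Consistency and Efficiency

Let $\widetilde\theta$ be the MLE, with no restriction other than $\theta_d=0$. For any estimator, put

$$
\mathrm{MSE}(\widehat\theta)=\frac1d\sum_{k=1}^d\|\widehat\theta_k-\theta_k^*\|^2 .
$$

An estimator is *uniformly consistent* on families $\mathcal F_d$ if $\sup_{\mathcal F_d}\Pr(\mathrm{MSE}>\eta)\to0$ for every $\eta>0$.

We also allow equality constraints. A *constraint pattern* declares each coefficient $\theta_{k,j}$ to be either a known number or one of the free parameters $\phi_1,\dots,\phi_q$. The unrestricted model has $q=(d-1)p$. Let $\mathcal I$ be the Fisher information for $\phi$ in one observation, so that

$$
v'\mathcal Iv=\mathbb E\operatorname{Var}(\xi_Y\mid X),\qquad \xi_k=X'\{\theta_k(\phi^*+v)-\theta_k(\phi^*)\}. \tag{2.1}
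$$

In a fixed regular model, $n(\widehat\phi-\phi^*)'\mathcal I(\widehat\phi-\phi^*)$ is asymptotically $\chi^2_q$ for the MLE. We call an estimator *nearly efficient* on a sequence of classes if this quantity is at most $qd^{o(1)}$ with probability tending to one, uniformly over the class.

### 2.2 Multinomial-Poisson Transformation

Take a finite list of covariate values $x$, positive numbers $\nu(x)$, and vectors $\beta_1,\dots,\beta_d$. Give cell $(x,k)$ the weight

$$
\nu(x,k)=\nu(x)e^{x'\beta_k},\qquad\text{and let}\quad \Lambda=\sum_{x,k}\nu(x,k). \tag{2.2}
$$

The distribution $\nu/\Lambda$ is an MNL model with $\theta_k^*=\beta_k-\beta_d$. We use two standard facts.

First, the multinomial likelihood is a Poisson likelihood with one effect per covariate value profiled out (Baker, 1994).

Second, draw independent Poisson counts with means $\nu(x,k)$ and list the resulting observations in random order. Given their number, they are i.i.d. from $\nu/\Lambda$. This way of sampling never computes a logit denominator.

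### 2.3 Model of Computation

An estimator is one randomized program for a random-access machine, used for all $d$. Its running time counts the operations of all workers. We treat arithmetic as exact. The reduction needs each random draw only up to total variation error $n^{-10}$, so the lower bounds also apply to the usual finite-word machine.

**Assumption 2.3 (Hitting Set conjecture).** For every $\eta>0$ there is a $c$ such that no bounded-error randomized algorithm solves the following problem in time $O(N^{2-\eta})$. Given lists $A$ and $B$, each of $N$ binary vectors of length at most $c\log N$, decide whether some member of $A$ has no partner in $B$.

This is the randomized form of the conjecture of Abboud, Vassilevska Williams and Wang (2016). It concerns worst-case inputs only.

## 3 Estimation by Sampling of Alternatives

### 3.1 The Estimator

Let $m=\lceil R\rceil$. For each $i$, draw $m$ choices independently and uniformly. Insert $Y_i$ among them at a uniformly random position $J_i$, and call the resulting list $\mathbf k_i=(k_{i0},\dots,k_{im})$. Given $(X_i,\mathbf k_i)$, the position $J_i$ follows a logit model with negative log-likelihood

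$$
f_i(\phi)=\log\sum_{j=0}^m e^{X_i'\theta_{k_{ij}}(\phi)}-X_i'\theta_{Y_i}(\phi).
$$

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, the Fisher information of this conditional likelihood is at least $\frac{m}{m+2R-1}\mathcal I\succeq\frac13\mathcal I$.*

We minimize $\sum_if_i(\phi)+\frac12\|\phi\|^2$ over $[-1,1]^q$ by the following procedure, in which $s=1/(1+p^2)$.

**Step 0.** Set $y_1=\dots=y_n=0\in\mathbb R^q$. Throughout, $\phi$ is the coordinatewise projection of $-\sum_iy_i$ onto $[-1,1]^q$.

**Steps $1,\dots,S$.** Draw $i$ uniformly and replace $y_i$ by $(1-s)y_i+s\nabla f_i(\phi)$.

The estimator $\widehat\phi$ is the final value of $\phi$.

### 3.2 Accuracy and Time Complexity

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. Suppose Assumptions 2.1 and 2.2 hold, and take any constraint pattern. With $S=O(np^2\log(np))$ steps, the estimator is computed in time $O(nRp^3\log(np))$, and with probability at least $1-2/n$,*

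$$
n(\widehat\phi-\phi^*)'\mathcal I(\widehat\phi-\phi^*)\le C_0\,q\,p^2\log(np).
$$

The theorem needs no lower bound on the choice probabilities or on the eigenvalues of $\mathcal I$. With $R=d$, it covers every model satisfying Assumption 2.1 at the cost of one IDC iteration, up to factors polynomial in $p$ and $\log n$.

## 4 Lower Bounds on the Running Time

### 4.1 Main Results

Fix $\tau>1$ and $0<\rho\le1$. Throughout this section, $n=\lceil d^\tau\rceil$, $R=d^\rho$, and $d$ is large.

**Theorem 4.1.** *Suppose Assumption 2.3 holds. Let $0<\epsilon<\rho$ and $\delta=\min\{\epsilon,\tau-1\}/100$. There are families $\mathcal F_d$ of models satisfying Assumptions 2.1 and 2.2, with $p=O(\log d)$ binary covariates and $1/(8d)\le\Pr(Y=k)\le8/d$ for all $k$, such that the following hold.*

*(i) With probability tending to one uniformly on $\mathcal F_d$, the unrestricted MLE exists, is unique, and satisfies $\max_{k,j}|\widetilde\theta_{k,j}-\theta^*_{k,j}|\le3d^{-\delta/3}$.*

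*(ii) Some estimator with running time $\widetilde O(nR)$ is uniformly consistent on $\mathcal F_d$.*

*(iii) No estimator with running time $O(nRd^{-\epsilon})$ is uniformly consistent on $\mathcal F_d$. Every such estimator has $\sup_{\mathcal F_d}\Pr(\mathrm{MSE}>10^{-4})>10^{-4}$ for infinitely many $d$.*

The families depend on $(\tau,\rho,\epsilon)$, and only part (iii) uses the conjecture. Taking $\rho=1$ gives the barrier $nd^{1-\epsilon}$. By parts (i) and (iii), it applies in particular to every algorithm whose output approaches the MLE in average squared distance, uniformly on these families.

Let $\mathcal M_d$ consist of all models satisfying Assumptions 2.1 and 2.2 with at most $p_d$ covariates and any constraint pattern. The pattern is given to the estimator.

**Corollary 4.2.** *(i) Suppose $p_d=d^{o(1)}$ and $p_d/\log d\to\infty$. Near efficiency on $\mathcal M_d$ is attainable in time $nd^{\rho+o(1)}$. Under Assumption 2.3, it is not attainable in time $O(nd^{\rho-\epsilon})$ for any $\epsilon>0$.*

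*(ii) If $p_d=o(\log d)$, near efficiency on $\mathcal M_d$ is attainable in time $nd^{o(1)}$, even when $\rho=1$.*

Thus, in the setting of part (i), sampling of alternatives has the optimal exponent among all estimators. Without a restriction on choice probabilities, the cost per individual moves from $d^{o(1)}$ to $d^{1-o(1)}$ as the number of covariates passes the order $\log d$.

### 4.2 A Hard Family of Models

Set

$$
\Delta=\lceil d^\delta\rceil,\quad L=\Delta^{47},\quad G=\Big\lfloor\frac{R}{4L}\Big\rfloor,\quad Q=\Big\lfloor\frac{d}{2LG}\Big\rfloor,\quad \ell=\lceil10\log n\rceil,\quad r=\lceil K\log d\rceil,
$$

where the constant $K$ is chosen in Theorem 4.3. The powers of $\Delta$ only separate scales and are not optimized.

Two lists of vectors in $\{0,1\}^r$ form a *regular pair* if:

- every vector has at least $\ell$ ones;
- every inner product across the lists is either zero or at least $\ell$;
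- every vector has at most $\Delta$ partners.

Divide the choices into groups $0,1,\dots,G$. Each group $g\ge1$ has $L$ *slots*, and each slot holds $Q$ choices. Group $0$ holds the remaining choices, of which there are at least $d/2$, including choice $d$.

A member of $\mathcal F_d$ is specified by a vector $u$ for each slot, a list of $n$ vectors $w$, and $\phi^*\in[-\log\frac32,0]^G$. We require that the slot vectors and the vectors $w$ form a regular pair. We also require that at least $\Delta^9$ slots in each group $g\ge1$ have a partner.

Fix binary vectors $z_0,\dots,z_G$ of length $O(\ell)$ with $z_g'(\mathbf 1-z_h)\ge\ell$ for $g\ne h$. Words of an explicit code of constant rate and relative distance (Justesen, 1972), each followed by its complement, will do. Put $\omega=d/(Q\Delta^2)$ and $\phi_0^*=0$. Coefficient vectors have five blocks:

$$
\beta_k=\begin{cases}\big(0,\ 0,\ \mathbf 0,\ z_0-\mathbf 1,\ \mathbf 0\big), & k\text{ in group }0,\\[2pt] \big(0,\ \phi_g^*,\ \tfrac{\log\omega}{\ell}\mathbf 1_\ell,\ z_g-\mathbf 1,\ -u\big), & k\text{ in a slot of group }g\text{ with vector }u.\end{cases}
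$$

The model is given by (2.2), with three kinds of covariate values.

| Kind | Value $x$ | $\nu(x)$ | Cell weights $\nu(x,k)$ |
|---|---|---|---|
| Basis points | $x^{(1)}=e_1$ and $x^{(j)}=e_1+e_j$, $j\ge3$ | $n/d$ | between $n/(ed)$ and $en/d$ for all $k$ |
| Group points | $x_g=(1,1,\mathbf 0,z_g,\mathbf 0)$, $0\le g\le G$ | $e^{-\phi_g^*}n/d$ | $n/d$ for $k$ in group $g$ |
| Probes | $(1,1,\mathbf 1_\ell,\mathbf 0,w)$, one for each $w$ | $\Delta^{-6}/d$ | $\Delta^{-6}/d$ in group $0$, and $\Delta^{-8}e^{\phi_g^*}/Q$ in group $g\ge1$ if $u'w=0$ |

Cells not listed in the last column carry a factor of at most $e^{-\ell}$, and we call them *negligible*. The *natural pattern* declares every coefficient known except $\phi_1,\dots,\phi_G$.

**Lemma 4.1.** *Every member of $\mathcal F_d$ has the following properties.*

*(i) Assumptions 2.1 and 2.2 hold, $p=O(\log d)$, and all choice shares lie in $[1/(8d),8/d]$.*

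*(ii) $2n\le\Lambda\le3pn$, and the negligible cells have total weight at most $3n^{-8}$.*

*(iii) At every probe, group $0$ has conditional probability at least $1-3/\Delta$. Summed over the probes, each choice has weight at most $\Delta^{-6}n/d$, and each group $g\ge1$ has weight at least $\Delta/2$.*

*(iv) Under the natural pattern, $v'\mathcal Iv\ge\Delta\|v\|^2/(12pn)$.*

The basis and group points reveal everything except $\phi^*$. The number of times group $g$ is chosen at a probe reveals the product of $e^{\phi_g^*}$ and the number of orthogonal pairs involving that group. To separate the two factors, an estimator must learn how often the group contained an attractive alternative that was *not* chosen. The likelihood obtains this information from its denominators.

### 4.3 From Estimation to Search

Put $N=n\Delta^{34}$ and $\gamma=\delta/(3\tau+3)$. The first step brings a Hitting Set instance into regular form.

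**Lemma 4.2.** *For every $c$ there is a $K$ with the following property. Given lists $A,B$ of $N$ binary vectors of length at most $c\log N$, an algorithm with running time $\widetilde O(N^{2-\gamma})$ produces, with probability $1-o(1)$, a sublist $A'\subseteq A$ and a regular pair $U=(u_a)_{a\in A'}$, $W$ with $|W|=N\Delta$. Every $a\in A\setminus A'$ has a partner in $B$. A vector $a\in A'$ has a partner in $B$ if and only if $u_a$ has one in $W$.*

Call an estimator *accurate* if, when given the sample and the natural pattern, it satisfies for all large $d$

$$
\sup_{\mathcal F_d}\Pr\big(\|\widehat\phi-\phi^*\|^2>G/2000\big)\le1/2000 .
$$

The next lemma is the central step. It uses such an estimator to find partners far faster than exhaustive search.

**Lemma 4.3.** *Suppose an accurate estimator has running time $O(nRd^{-\epsilon})$. Let $U,W_0$ be a regular pair with $|U|\le N$ and $|W_0|=n$, and let $U_+$ be the members of $U$ that have a partner. There is a procedure with expected running time $\widetilde O(n^2\Delta^{16})$ that outputs a subset of $U_+$. If $|U_+|\ge n\Delta^{-3}$, the expected size of the output is at least $n\Delta^{-12}/8$.*

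The procedure fills the slots with random members of $U$. It varies the number of slots that have partners and offsets this change through $\phi^*$, so that the observed choices are almost unaffected. An accurate estimator must then respond to slots that have a partner but are never chosen at a probe. Bessel's inequality shows that it can respond to only a small fraction of $U$, and searching that fraction is cheap.

Repeated use of Lemma 4.3 solves the Hitting Set problem and gives the following result.

**Theorem 4.3.** *Under Assumption 2.3, $K$ can be chosen so that no accurate estimator has running time $O(nRd^{-\epsilon})$.*

The barrier therefore remains when all coefficients except the $G$ group parameters are known.

## 5 Conclusion

Under the Hitting Set conjecture, matching even the consistency of the MLE can require nearly $nd$ operations. In bounded models with $d^{o(1)}$ covariates whose choice probabilities are at most $R/d$, sampling of alternatives reduces the cost to about $nR$. Once $p\gg\log d$, no estimator improves this exponent over the class in Corollary 4.2.

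The lower bounds take the worst case over covariate distributions, and the hard parameters are identified from a small share of the sample. They do not rule out faster methods for particular designs, such as Gaussian covariates. We also leave open the exponent when $p$ is a given constant multiple of $\log d$, and whether the Strong Exponential Time Hypothesis can replace Assumption 2.3.

## Appendix A. Notations and Equalities

Put $\kappa=\Delta^{12}/n$. For large $d$, the definitions in Section 4 give the following relations.

1. $n/d\ge\Delta^{99}$ and $d^\epsilon\ge\Delta^{99}$. Every fixed power of $p$ is $o(\Delta)$.
2. $R/8\le LG\le R/4$, $\ d/4\le LGQ\le d/2$, and $1\le\omega\le d$.
3. $\kappa N=\Delta^{46}$, $\ \kappa GN\le n$, and $\kappa G\le\Delta^{-35}$.
4. $N\Delta\le n^2$ and $N^{3\gamma}\le\Delta$.

If $Z$ is Poisson with mean $\lambda$ and $F$ is bounded, then

$$
\mathbb E[(Z-\lambda)F(Z)]=\lambda\,\mathbb E[F(Z+1)-F(Z)]. \tag{A.1}
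$$

## Appendix B. Proofs

**Proof of Lemma 3.1:** Condition on $X$ and let $\xi$ be as in (2.1). For a list $\mathbf k$, write $a_j=d\pi_{k_j}(X;\theta^*)\le R$. The list has density $\sum_ja_j/(m+1)$ with respect to the uniform law, whose expectation we denote by $\mathbb E_0$. Given the list, $J=j$ with probability $a_j/\sum_la_l$. Writing the variance as a sum over pairs and using symmetry,

$$
\mathbb E\operatorname{Var}(\xi_{k_J}\mid\mathbf k)=\frac m2\,\mathbb E_0\frac{a_0a_1(\xi_{k_0}-\xi_{k_1})^2}{\sum_ja_j}.
$$

Given $k_0$ and $k_1$, the denominator has mean at most $2R+m-1$. The numerator has mean $2\operatorname{Var}(\xi_Y\mid X)$. Jensen's inequality, applied given $(k_0,k_1)$, proves the claim. ∎

**Proof of Theorem 3.1:** *Optimization.* We follow the argument of Shalev-Shwartz and Zhang (2016). Let $\psi(\phi)=\frac12\|\phi\|^2$ on $[-1,1]^q$ and $+\infty$ elsewhere. With $\star$ denoting convex conjugation, define

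$$
P(\phi)=\sum_if_i(\phi)+\psi(\phi),\qquad D(y)=-\sum_if_i^\star(y_i)-\psi^\star\Big(-\sum_iy_i\Big)\le\min P .
$$

A change $v$ in $\phi$ changes each utility by at most $p\|v\|_\infty$. Hence $f_i$ is $p^2$-smooth and $f_i^\star$ is $p^{-2}$-strongly convex. Also, $\psi^\star$ is $1$-smooth and its gradient is the projection onto the cube. An update of $y_i$ therefore increases $D$ by at least

$$
s\{f_i(\phi)+f_i^\star(y_i)-\phi'y_i\}+\frac s2\Big(\frac{1-s}{p^2}-s\Big)\|\nabla f_i(\phi)-y_i\|^2 .
$$

The last term is zero, and the terms in braces sum over $i$ to $P(\phi)-D(y)$. So the expected increase is at least $(s/n)\{P(\phi)-D(y)\}$.

Since $D(0)\ge0$, after $S$ steps we have $\mathbb E[\min P-D]\le e^{-sS/n}P(0)$. Applying the bound on the increase once more gives

$$
\mathbb E[P(\widehat\phi)-\min P]\le (n/s)\,e^{-sS/n}P(0).
$$

Here $P(0)\le n\{2p+\log(m+1)\}$. The right side is thus at most $1/(2n)$ for some $S=O(np^2\log(np))$. By Markov's inequality and $\psi(\phi^*)\le q/2$, with probability at least $1-1/n$,

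$$
\sum_if_i(\widehat\phi)\le\sum_if_i(\phi^*)+q. \tag{B.1}
$$

A step involves at most $(m+1)p$ coordinates and costs $O(mp)$, which gives the running time.

*Statistical error.* Let $P_\phi(j)$ be the conditional probability of $J=j$, and put $h^2(\phi)=\mathbb E\sum_j(\sqrt{P_\phi(j)}-\sqrt{P_{\phi^*}(j)})^2$. For fixed $\phi$,

$$
\mathbb E\exp\Big(-\tfrac12\sum_i\{f_i(\phi)-f_i(\phi^*)\}\Big)=(1-h^2(\phi)/2)^n\le e^{-nh^2(\phi)/2}.
$$

Take a grid of $(np)^q$ points that approximates the cube within $1/(np)$ in the maximum norm. By Markov's inequality and a union bound, with probability at least $1-1/n$, every grid point satisfies

$$
nh^2(\phi)\le\sum_i\{f_i(\phi)-f_i(\phi^*)\}+2q\log(np)+2\log n .
$$

Let $\bar\phi$ be a grid point nearest to $\widehat\phi$. Each $f_i$ is $2p$-Lipschitz in the maximum norm, so (B.1) gives $nh^2(\bar\phi)=O(q\log(np))$.

For $v=\phi-\phi^*$, we have $P_\phi(j)/P_{\phi^*}(j)=e^{\xi_{k_j}-c}$, where $c$ does not depend on $j$ and $|\xi_{k_j}-c|\le4p$. The inequality $|e^{x/2}-1|\ge|x|/(2+|x|)$ and Lemma 3.1 yield

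$$
h^2(\phi)\ge\frac{\mathbb E\operatorname{Var}(\xi_{k_J}\mid X,\mathbf k)}{36p^2}\ge\frac{v'\mathcal Iv}{108p^2}.
$$

Finally, $(\widehat\phi-\bar\phi)'\mathcal I(\widehat\phi-\bar\phi)\le n^{-2}$, and the triangle inequality completes the proof. ∎

**Proof of Lemma 4.1:** The negligible cells at the group points have total weight at most $\frac32(G+1)n^{-9}$. Those at the probes have total weight at most $dn^{-9}$. This proves the second claim of (ii).

At a probe, group $0$ has weight at least $\Delta^{-6}/2$. At most $\Delta$ slots are partners of the probe, and each has weight at most $\Delta^{-8}$. This gives the first claim of (iii). The second follows from the table because a slot has at most $\Delta$ partners. The third follows from $\Delta^9\cdot\frac23\Delta^{-8}\ge\Delta/2$.

The total weight of each choice therefore lies between $(p-1)n/(ed)$ and $\{e(p-1)+3\}n/d$. Since $p\to\infty$ and $e^2<8$, the bounds on $\Lambda$ and on the shares follow.

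The entries of $\beta_k-\beta_d$ lie in $[-1,1]$. Conditional choice probabilities are at most $e^2/d$ at basis points, $\max\{1/(LQ),2/d\}$ at group points, and $\max\{2/(Q\Delta^2),2/d\}$ at probes. All are at most $R/d$, because $1/Q\le R/d$ and $R\to\infty$. This proves (i).

For (iv), at a probe we have $\xi_k=v_g$ on group $g\ge1$ and $\xi_k=0$ on group $0$. A variable that vanishes with probability at least $1/2$ has variance at least half its second moment. Hence

$$
v'\mathcal Iv\ge\frac12\sum_{g\ge1}\Pr(X\text{ is a probe},\ Y\text{ is in group }g)\,v_g^2\ge\frac{\Delta}{12pn}\|v\|^2. \qquad ∎
$$

**Proof of Lemma 4.2:** *Creating the gap.* We use the protocol in the proof of Theorem 3.1 of Rubinstein (2018), before its final repetition. For each large constant $T$ and input length $m_0$, it provides:

- an advice set of size $2^{O(m_0\log T/T)}$, with an absolute implied constant;
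- an index set of size $O(m_0)$ and an alphabet of constant size;
- symbols $y_j(a)$ and a test $V(b,\mu,j,y)$, computable in time polynomial in $m_0$.

For every $a$, $b$ and advice $\mu$, the fraction of indices $j$ at which $V(b,\mu,j,y_j(a))$ rejects is either zero or at least $1/10$. It is zero for some $\mu$ if and only if $a'b=0$.

Take $m_0=\lceil c\log N\rceil$ and $\Gamma=N^\gamma$. Choose $T$ so that there are at most $\Gamma$ advice strings. Define vectors with coordinates $(j,y)$ by

$$
u_a(j,y)=1\{y=y_j(a)\},\qquad w_{b,\mu}(j,y)=1\{V(b,\mu,j,y)\text{ rejects}\}.
$$

Their inner product counts the rejecting indices. Repeat coordinates so that every nonzero inner product is at least $\ell$. Append $(\mathbf 1_\ell,\mathbf 0)$ to each $u_a$ and $(\mathbf 0,\mathbf 1_\ell)$ to each $w_{b,\mu}$. The length is $O(\log d)$, which determines $K$, and we pad with zeros to length $r$. The list $W$ of all $w_{b,\mu}$ has at most $N\Gamma$ members.

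*Reducing the degrees.* This step follows Rohatgi (2019, Theorem 4.6). Sample each $w$ with probability $4\Gamma^{-2}\log N$ and delete every $u$ that has a sampled partner. With probability $1-o(1)$, this costs $\widetilde O(N^2/\Gamma)$ and leaves only vectors $u$ with at most $\Gamma^2$ partners.

Next sample each remaining $u$ with probability $4\Gamma^{-3}\log N$ and list all its partners. Delete every $u$ orthogonal to a listed vector. With probability $1-o(1)$, there are $\widetilde O(N/\Gamma)$ listed vectors, the cost is $\widetilde O(N^2/\Gamma)$, and every $w$ with more than $\Gamma^3$ partners is listed. Listed vectors have no partners left, so all degrees are now at most $\Gamma^3\le\Delta$.

Only vectors with partners were deleted. Finally, pad $W$ to size $N\Delta$ with copies of $\mathbf 1$, which have no partners. ∎

**Proof of Lemma 4.3:** Let $D(u)\le\Delta$ be the number of partners of $u$. Regularity gives $|U_+|\le n\Delta$, so

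$$
\kappa|U_+|\le\Delta^{13}. \tag{B.2}
$$

Call the input *good* if $|U_+|\ge n\Delta^{-3}$.

*Step 1: a random model and its sample.* Draw $t_1,\dots,t_G$ independently from the density $\varpi(t)=30t^2(1-t)^2$ on $[0,1]$, and put $e^{\phi_g^*}=2/(2+t_g)$. Given $t$, let $H_{g,u,j}$ be independent Poisson variables, for $1\le g\le G$, $u\in U$ and $j\ge0$, with means $\lambda_{t_g}(u,j)$. Here

$$
\lambda_t(u,j)=\begin{cases}\kappa\,1\{j=0\},&u\notin U_+,\\ \kappa(2+t)\,e^{-\sigma}\sigma^j/j!,&u\in U_+,\end{cases}\qquad \sigma=\frac{2\Delta^{-8}D(u)}{2+t}\le\Delta^{-7}.
$$

We regard $H_{g,u,j}$ as the number of *items* in group $g$ with vector $u$ and mark $j$. The following randomized routine maps $H$ to a vector $F\in[0,1]^G$.

1. Place the items of each group in its slots in random order, and give unused slots the vector $\mathbf 1$. Use $W_0$ for the probes.
2. For an item with mark $j$, create $j$ observations. Each consists of the probe of a uniformly random partner and a uniformly random choice in the item's slot.
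3. Create observations with independent Poisson counts of means $\nu(x,k)$ in the non-negligible cells of the basis and group points, and in the group $0$ cells of the probes.
4. Select $n$ of the observations at random and in random order. Give them and the natural pattern to the estimator. Let $F_g$ be the projection of $2e^{-\widehat\phi_g}-2$ onto $[0,1]$.

The routine returns $F=0$ if a group has more than $L$ items, if there are fewer than $n$ observations, or if the estimator gives no answer within its time bound.

Neither the means in item 3 nor the natural pattern involves $\phi^*$. Hence *the routine depends on $t$ only through $H$*. It needs the partners of an item only if the mark is positive. The group $0$ cells of the probes have equal weights, so we can draw their total count and then assign cells uniformly. Given the required partners, the expected cost of the routine is $\widetilde O(nRd^{-\epsilon})$.

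Suppose the input is good. The following counts are Poisson given $t$:

- the number of items in a group, with mean at most $3\Delta^{46}$;
- the number of items in a group that have a partner, with mean at least $2\Delta^9$;
- the number of items orthogonal to a given $w$, with mean at most $3G\kappa\Delta\le1$.

Poisson tail bounds and a union bound show that the model belongs to $\mathcal F_d$ with probability $1-o(1)$.

Given $t$ and the slot vectors, the marks are independent Poisson variables with means $\sigma$. Item 2 thus creates independent Poisson counts with means $\sigma/(D(u)Q)=\Delta^{-8}e^{\phi_g^*}/Q$, as in the table. By Section 2.2 and Lemma 4.1(ii), the sample is within total variation $o(1)$ of a random sample from the model.

The map from $\widehat\phi_g$ to $F_g$ is $3$-Lipschitz and sends $\phi_g^*$ to $t_g$. Accuracy therefore gives

$$
\frac1G\sum_g\mathbb E(F_g-t_g)^2\le\frac9{2000}+\frac1{2000}+o(1)\le\frac1{160}. \tag{B.3}
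$$

*Step 2: the estimator responds to items with mark zero.* Continue with a good input, and let $\bar F_g(t)=\mathbb E[F_g\mid t]$. The density $\varpi$ vanishes at both endpoints and $\int(\varpi')^2/\varpi=40$. Integration by parts, the Cauchy–Schwarz inequality and (B.3) give

$$
\frac1G\sum_g\mathbb E\frac{\partial\bar F_g}{\partial t_g}=1-\frac1G\sum_g\mathbb E\Big[(F_g-t_g)\frac{\varpi'(t_g)}{\varpi(t_g)}\Big]\ge\frac12. \tag{B.4}
$$

Let $\nabla_{u,j}F_g$ be the change in $\mathbb E[F_g\mid H]$ when one item with vector $u$ and mark $j$ is added to group $g$. It lies in $[-1,1]$. The derivative $\dot\lambda_t(u,j)$ with respect to $t$ is zero for $u\notin U_+$. For $u\in U_+$,

$$
\dot\lambda_t(u,j)=\kappa(1+\sigma-j)\,e^{-\sigma}\sigma^j/j!.
$$

The score of $H$ for $t_g$ is $\sum_{u,j}(\dot\lambda/\lambda)(H_{g,u,j}-\lambda)$, summed over $u\in U_+$ and $j\ge0$. We may differentiate under the expectation because $F_g$ is bounded and the number of items and their total mark have all exponential moments. By (A.1),

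$$
\frac{\partial\bar F_g}{\partial t_g}=\sum_{u\in U_+}\sum_{j\ge0}\dot\lambda_{t_g}(u,j)\,\mathbb E[\nabla_{u,j}F_g\mid t].
$$

Almost all of the weight in this sum is on $j=0$. Indeed, for $u\in U_+$,

$$
\sum_{j\ge0}|\dot\lambda_t(u,j)-\kappa1\{j=0\}|\le2\kappa\sigma^2 .
$$

The terms $j=0$ and $j=1$ contribute at most $\kappa\sigma^2/2$ and $\kappa\sigma^2$. The others contribute at most $\kappa\sigma^2/2$, since $|1+\sigma-j|\le j(j-1)/2$ for $j\ge2$. With (B.2), (B.4) and $\sigma^2\le\Delta^{-14}$, we obtain

$$
\kappa\sum_{u\in U_+}\frac1G\sum_g\mathbb E\,\nabla_{u,0}F_g\ge\frac12-\frac2\Delta. \tag{B.5}
$$

*Step 3: few vectors are influential.* Since $\lambda_t(u,0)\ge\kappa$ for every $u$, we can write $H=H^0+Z$. The part $Z$ consists of i.i.d. Poisson$(\kappa)$ numbers $Z_{g,u}$ of items with mark zero, independent of $(t,H^0)$. It can be drawn without knowing any partners. The part $H^0$ has the remaining intensities, which total at most $2\kappa$ for each $(g,u)$.

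Define the *influence* of $u$ by

$$
I(u)=\mathbb E\Big[\frac1{G\kappa}\sum_gF_g\,(Z_{g,u}-\kappa)\ \Big|\ t,H^0\Big]. \tag{B.6}
$$

By (A.1), $I(u)=G^{-1}\sum_g\mathbb E[\nabla_{u,0}F_g\mid t,H^0]$, so $|I(u)|\le1$. For each $g$, the variables $(Z_{g,u}-\kappa)/\sqrt\kappa$ are orthonormal. Bessel's inequality for each $F_g$, followed by Jensen's inequality over $g$, gives $\kappa\sum_uI(u)^2\le1$. With $\vartheta=\Delta^{-14}$, every input therefore satisfies

$$
\#\{u\in U:I(u)\ge\vartheta\}\le\frac1{\kappa\vartheta^2}=n\Delta^{16}. \tag{B.7}
$$

The left side of (B.5) equals $\mathbb E[\kappa\sum_{u\in U_+}I(u)]$. By (B.2), vectors with $I(u)<3\vartheta$ contribute at most $3/\Delta$ to it. For a good input, it follows that

$$
\mathbb E\,\#\{u\in U_+:I(u)\ge3\vartheta\}\ge\frac1{4\kappa}=\frac{n}{4\Delta^{12}}. \tag{B.8}
$$

*Step 4: the procedure.* Draw $(t,H^0)$ once. To do this, draw candidate items with intensity $2\kappa$ for each $(g,u)$, find their partners by exhaustive search, and thin and mark them to the required intensities. The expected cost is $\widetilde O(\kappa GNn)=\widetilde O(n^2)$. All items with positive marks belong to $H^0$, so their partners are now known.

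Keeping $(t,H^0)$ fixed, run the routine

$$
S=\lceil3\Delta^{62}/(G\kappa)\rceil=O(n\Delta^{97}/R)
$$

times, each with a fresh $Z$ and fresh internal randomness. Let $\widehat I(u)$ be the average of the statistic inside (B.6).

Only the nonzero entries of $Z$ need be drawn and recorded, because the term $\kappa\sum_gF_g$ is common to all $u$. Their expected number per run is at most $\kappa GN\le n$. The runs therefore have total expected cost $\widetilde O(n^2\Delta^{97}d^{-\epsilon})=\widetilde O(n^2)$.

We have $|\sum_gF_g(Z_{g,u}-\kappa)|\le\max\{\sum_gZ_{g,u},G\kappa\}$ and $G\kappa\le1$. Hence the statistic has second moment at most $3/(G\kappa)$. Chebyshev's inequality gives

$$
\Pr\big(|\widehat I(u)-I(u)|>\vartheta\mid t,H^0\big)\le\Delta^{-34}.
$$

Select every $u$ with $\widehat I(u)\ge2\vartheta$, compare it with all of $W_0$, and output it if it has a partner. By (B.7), the expected number selected is at most $n\Delta^{16}+N\Delta^{-34}\le2n\Delta^{16}$. This proves the time bound for every input. By (B.8), the expected output has size at least $n\Delta^{-12}/8$ for a good input. ∎

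**Proof of Theorem 4.3:** Take $c$ from Assumption 2.3 with $\eta=\gamma/2$, and take $K$ from Lemma 4.2. There is no circularity, because $\gamma$ depends only on $\tau$ and $\epsilon$. Suppose an accurate estimator has running time $O(nRd^{-\epsilon})$.

Given a Hitting Set instance, choose the smallest $d$ for which $N=n\Delta^{34}$ is at least the length of the lists. Duplicate vectors to reach length $N$, which enlarges the instance by at most a constant factor. Apply Lemma 4.2 and suppose that it succeeds. Split $W$ into $\Delta^{35}$ blocks of size $n$. While $|U|>N/\Delta$, repeat the following round.

1. Compare a uniformly random $u\in U$ with all of $W$. If it has no partner, stop and answer yes.
2. Apply Lemma 4.3 to $U$ and a uniformly random block, and delete the output from $U$.

If the loop ends without an answer, compare the remaining members of $A'$ with all of $B$. This costs $\widetilde O(N^2/\Delta)$. Only vectors with partners are ever deleted, so the answer is correct.

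We now bound the number of rounds, counting a stop as the deletion of all of $U$. If at least half of $U$ has no partner, a round deletes at least $N/(2\Delta)$ vectors in expectation.

Otherwise, the sizes $|U_+|$ associated with the blocks sum to at least $N/(2\Delta)$. Their average is then at least $n/(2\Delta^2)$, and each is at most $n\Delta$. The fraction of blocks with $|U_+|\ge n\Delta^{-3}$ is thus at least $\frac12\Delta^{-3}-\Delta^{-4}\ge\Delta^{-4}$. By Lemma 4.3, the round deletes at least $n\Delta^{-16}/8$ vectors in expectation.

The latter bound holds in both cases, conditionally on the past. At most $N$ vectors can be deleted, so the expected number of rounds is at most $8\Delta^{50}$. Each round has conditional expected cost $\widetilde O(n^2\Delta^{16})$, and the loop has expected cost

$$
\widetilde O(n^2\Delta^{66})=\widetilde O(N^2/\Delta^2).
$$

The total expected cost is $\widetilde O(N^{2-\gamma})$. Stopping after $N^{2-\gamma/2}$ operations gives an algorithm with error probability $o(1)$, contrary to the choice of $c$. ∎

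**Proof of Theorem 4.1:** Take the family of Section 4.2, with $K$ from Theorem 4.3. Lemma 4.1(i) gives the stated properties of the models.

*Part (i).* Let $C(x,k)$ be the count in cell $(x,k)$ and $\bar\nu=n\nu/\Lambda$ its mean. By Lemma 4.1(ii), $\bar\nu\ge n/(9pd)$ in the non-negligible cells of the basis and group points. With sums over the observations at probes, define

$$
O_k=\sum_i1\{Y_i=k\},\qquad E_k=\sum_i\pi_k(X_i;\theta^*).
$$

Let $O^g$ and $E^g$ be their totals over group $g$. Each of these four quantities is a sum of $n$ independent variables in $[0,1]$. The totals $O^g$ and $E^g$ have a common mean $m_g$, and $m_g\ge\Delta/(6p)$ for $g\ge1$.

Put $\zeta_1=\Delta^{-1}$ and $\zeta_2=\Delta^{-1/3}$. By Lemma 4.1, Chernoff's inequality and a union bound, the following hold with probability tending to one uniformly on $\mathcal F_d$.

- (E1) No negligible cell is observed, and $|C/\bar\nu-1|\le\zeta_1/4$ in all other cells of the basis and group points.
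- (E2) $O_k,E_k\le\Delta^{-2}n/d$ for all $k$.
- (E3) $|O^g/m_g-1|\le\zeta_2/8$ and $|E^g/m_g-1|\le\zeta_2/8$ for all $g\ge1$.

Work on this event and write $\theta_k=\theta_k^*+\alpha_k$, leaving $\alpha_d$ free for now. Apply the multinomial-Poisson transformation at the basis and group points only. Up to a constant, the log-likelihood is the maximum over $\mu$ of the concave function

$$
\Psi(\alpha,\mu)=\sum_{x\text{ not a probe}}\sum_k\big\{C(x,k)(x'\alpha_k+\mu_x)-\bar\nu(x,k)e^{x'\alpha_k+\mu_x}\big\}+\sum_{i\text{ at a probe}}\log\pi_{Y_i}(X_i;\theta).
$$

This function is unchanged if a common vector $a$ is added to every $\alpha_k$ and $x'a$ is subtracted from each $\mu_x$. The basis points and $x_0$ form a basis of $\mathbb R^p$, so we may set $\mu_x=0$ at these points.

For $k$ in group $g$, use the coordinates

$$
v_g=-\mu_{x_g},\qquad y_{k,2}=x_g'\alpha_k-v_g,\qquad y_{k,j}=x^{(j)\prime}\alpha_k\quad(j\ne2),
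$$

where $v_0=0$. This change of coordinates is linear and invertible. For binary $x$ whose first two entries are one,

$$
x'\alpha_k=v_g+y_{k,2}+\sum_{j\ge3}(x-x_g)_j\,(y_{k,j}-y_{k,1}). \tag{B.9}
$$

The coefficients of $y_k$ in (B.9) have absolute sum at most $2p$.

Consider the box $\|y\|_\infty\le\zeta_1$, $\|v\|_\infty\le\zeta_2$. On this box, (B.9) and Lemma 4.1(iii) imply that, at every probe and for $k$ in group $g$,

$$
\pi_k(x;\theta)=\pi_k(x;\theta^*)\,e^{v_g}\{1+O(p/\Delta)\}. \tag{B.10}
$$

We show that the relevant partial derivative of $\Psi$ points strictly inward on each face. The negligible cells of the group points contribute $o(1)$ to every partial derivative.

The coordinate $y_{k,j}$ enters exactly one non-negligible cell outside the probes. That cell contributes $C-\bar\nu e^{y_{k,j}}$ to the derivative. At $y_{k,j}=\pm\zeta_1$, (E1) shows that this term points inward and has magnitude at least $\bar\nu\zeta_1/2\ge n/(18pd\Delta)$. By (E2), the probes contribute at most $2p(O_k+2E_k)\le6pn/(d\Delta^2)$ in absolute value, which is of smaller order.

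For $g\ge1$, (B.10) gives

$$
\frac{\partial\Psi}{\partial v_g}=O^g-E^ge^{v_g}\{1+O(p/\Delta)\}+o(1).
$$

At $v_g=\pm\zeta_2$, this points inward by (E3), because $p/\Delta=o(\zeta_2)$ and $m_g\zeta_2\to\infty$.

A maximizer of $\Psi$ over the box is therefore interior, and by concavity it is a global maximizer. By (B.9) and the definition of $y$, it has $|\alpha_{k,j}|\le\zeta_2+2p\zeta_1$. Subtracting $\alpha_d$ gives an MLE whose errors are at most $3\zeta_2\le3d^{-\delta/3}$. The observed covariates span $\mathbb R^p$, so the normalized log-likelihood is strictly concave and the MLE is unique.

*Part (ii).* The first and third blocks of $\theta_k^*$ are the same throughout the family, and the last two blocks have integer entries. On (E1), rounding $\log\{C(x^{(j)},k)/C(x^{(j)},d)\}$ recovers these entries exactly. The natural pattern is thus found in time $\widetilde O(n)$.

Apply the estimator of Section 3 with this pattern. Theorem 3.1 and Lemma 4.1(iv) give $\|\widehat\phi-\phi^*\|^2/G=\widetilde O(1/\Delta)$ with probability tending to one. The resulting MSE is $(LQ/d)\|\widehat\phi-\phi^*\|^2=\widetilde O(1/\Delta)$.

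*Part (iii).* Given $\widehat\theta$, let $\widehat\phi_g$ be the average of $\widehat\theta_{k,2}$ over group $g$. Since $LGQ\ge d/4$, we have $\|\widehat\phi-\phi^*\|^2/G\le4\,\mathrm{MSE}(\widehat\theta)$. If the claim failed, $\widehat\phi$ would be accurate, contradicting Theorem 4.3. ∎

**Proof of Corollary 4.2:** Both upper bounds follow from Theorem 3.1. For (ii), use $\min\{d,e^{2p_d}\}=d^{o(1)}$ in place of $R$.

For the lower bound we may assume $\epsilon<\rho$. For large $d$, the class $\mathcal M_d$ contains the family of Theorem 4.3 with its natural patterns. On this family, Lemma 4.1(iv) shows that a nearly efficient estimator satisfies

$$
\|\widehat\phi-\phi^*\|^2\le12pG\,d^{o(1)}/\Delta=o(G)
$$

with probability tending to one. It is therefore accurate, and Theorem 4.3 applies. ∎
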